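\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\decay}{\mathit{decay}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Combining One Good Voting Rule with Many Bad Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Narodytska, Walsh and Xia combine voting rules by a recursive run-off between their winners, and show that several axioms can pass to the combination from a single base rule. We ask whether a guarantee on the quality of the winner can be inherited too. Suppose that one deterministic rule, which also breaks ties, is combined with $k-1$ arbitrary rules. We prove that the best metric distortion it can secure is $\Theta(\log k)$. No rule achieves less than $2\lfloor\log_2 k\rfloor+3$, even if it treats voters and candidates unequally. The matching order is achieved by a simple polynomial time rule whose own distortion is at most 5. By contrast, Copeland and plurality veto, with fixed orders of candidates and voters, give $\Omega(k)$. Our proofs also measure the spoiler effect. If losing candidates withdraw one after another from a field of $m$, the best distortion that a deterministic rule can guarantee against the original field is $\Theta(\log m)$.
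\end{abstract}

\section{INTRODUCTION}

A favourite story about collective decisions is that of the lone voice of reason. In \emph{Twelve Angry Men}, one careful juror is enough to rescue the verdict of a hasty jury. Narodytska, Walsh and Xia \cite{nwx} found something similar in juries made up of voting rules. In their combinator, each rule nominates its winner, and the rules are then run again on the nominees. If one base rule and the tie-breaking mechanism are Condorcet consistent, then so is the combination, however badly the other rules behave.

Condorcet consistency is silent on profiles without a Condorcet winner. Low \emph{metric distortion} is a guarantee that applies to every profile. It says that, when voters rank candidates by distance, the total distance from the voters to the winner is within a small factor of the optimum. How much of this guarantee can one good rule pass on to a combination of $k$ rules? The difficulty is that the good rule may change its mind whenever the field shrinks. Each of its choices is sensible among the candidates that remain, but the other rules may lead it step by step to a poor outcome.

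We answer this question up to a constant factor for deterministic rules, letting the good rule also break ties. The answer is $\Theta(\log k)$. On the negative side, we prove that no rule passes on a constant guarantee. On the positive side, we give a simple rule that limits the distortion to $O(\log k)$, whatever the numbers of voters and candidates. This is exponentially better than Copeland, the classical rule with constant distortion, and plurality veto, which has optimal distortion when used alone. The same proofs show that $\Theta(\log m)$ is the best distortion that a deterministic rule can preserve when losing candidates withdraw from a field of $m$.

\subsection{RELATED WORK}

The closest earlier result is the inheritance result in \cite[Proposition 1]{nwx}. It covers unanimity, the majority criterion and the two Condorcet criteria. That paper is otherwise mainly concerned with the complexity of manipulation, as is the work on sequential combinations by Conitzer and Sandholm \cite{cs} and by Elkind and Lipmaa \cite{el}.

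Anshelevich et al.\ \cite{abeps} introduced metric distortion. They proved that every deterministic rule has distortion at least 3, and that Copeland has distortion 5. Gkatzelis, Halpern and Shah \cite{ghs} attained 3, and Kizilkaya and Kempe \cite{kk} did so with the simpler plurality veto rule. Our lower bound extends the bound of 3 from $k=1$ to all $k$. Kempe \cite{kempe} bounded distortion along paths of pairwise victories. This readily gives an $O(k)$ bound for our problem (Proposition~\ref{p:linear}). We know of no earlier sublinear upper bound, and of no earlier lower bound for all rules that grows with $k$.

Dutta, Jackson and Le Breton \cite{djl} showed that a unanimous, non-dictatorial voting procedure cannot be immune to the strategic withdrawal of candidates. Their theorem says that spoilers exist, while ours measures the total harm that they can do. Changing sets of candidates also appear in recent work on distortion by Fujii, Oh and Sakaue \cite{fos} and by Ghasemi, Seddighin and Seddighin \cite{gss}. There, candidates arrive over time and the rule decides whom to reject. Here, the rule sees the whole field at the start and an adversary decides who leaves.

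Two of our tools are borrowed. Our rule applies \emph{decay centrality}, a standard index in network analysis \cite{jackson}, to the majority graph. Our lower bound deals with non-anonymous rules by overriding a small fraction of the voters, an idea familiar from collective coin flipping \cite{bl}.

\section{VOTING RULES}

A \emph{profile} gives each of $n$ voters a strict ranking of a finite set of candidates. A \emph{voting rule} deterministically selects one winner from each profile, for every $n$ and every set of candidates. It need not be anonymous or neutral. When the profile is understood, $G(S)$ is the winner under rule $G$ after the rankings are restricted to the set $S$. All logarithms are to base 2.

For distinct candidates, $N(a,b)$ counts the voters who rank $a$ above $b$. We write $a\to b$ if $N(a,b)\ge n/2$, so at least one of $a\to b$ and $b\to a$ always holds. Let $\delta_S(a,b)$ be the number of arcs in a shortest path from $a$ to $b$ within $S$. It is $0$ if $a=b$, and $\infty$ if there is no such path. Removing candidates cannot shorten these paths. A candidate $a\in S$ is a \emph{king} of $S$ if $\delta_S(a,b)\le2$ for all $b\in S$.

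We will compare our rule with the following ones. Ties within these rules are broken by a fixed priority order on the candidates.

\smallskip
\noindent{\bf $\bullet$ Copeland:} Elect a candidate with the most pairwise victories, counting a pairwise tie as half a victory. This candidate is always a king.

\noindent{\bf $\bullet$ Maximin:} Elect a candidate $a$ that maximises $\min_{b\ne a}N(a,b)$.

\noindent{\bf $\bullet$ STV:} Repeatedly remove a candidate with the fewest first places, and elect the last one left.

\noindent{\bf $\bullet$ Plurality veto:} Each candidate starts with one point per first place. In a fixed order, each voter then takes a point from their least preferred candidate among those that still have points. The owner of the last point wins.
\smallskip

Suppose that voters and candidates occupy points, not necessarily distinct, of a metric space with distance $d$. The metric is \emph{consistent} with the profile if $d(v,a)\le d(v,b)$ whenever voter $v$ ranks $a$ above $b$. Let $\cost(a)=\sum_v d(v,a)$.

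\begin{dfn}
The \emph{distortion} of a voting rule is the least $D\in[1,\infty]$ such that, for every profile and every consistent metric, the winner costs at most $D$ times as much as any other candidate.
\end{dfn}

A king costs at most 5 times as much as any other candidate \cite{abeps}. For longer paths, we use a weak form of a bound due to Kempe \cite[Corollary 4.1]{kempe}. We include the short proof.

\begin{proposition}\label{p:path}
If $\delta_S(a,b)\le\ell$ then $\cost(a)\le(4\ell+1)\cost(b)$ in every consistent metric.
\end{proposition}
\myproof
Suppose $y\to z$. At least $n/2$ voters prefer $y$ to $z$, so one of them, $v$, has $d(v,b)\le2\cost(b)/n$. Hence
\[
d(y,b)\le d(v,y)+d(v,b)\le d(v,z)+d(v,b)\le d(z,b)+4\cost(b)/n .
\]
Summing along a path from $a$ to $b$ gives $d(a,b)\le4\ell\,\cost(b)/n$. Finally, $\cost(a)\le\cost(b)+n\,d(a,b)$.
\myqed

\section{VOTING RULE COMBINATOR}

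The combination $X_1+\ldots+X_k$ of \cite{nwx} starts with the set $S_0$ of all candidates and computes
\[
S_{t+1}=\{X_1(S_t),\ldots,X_k(S_t)\}
\]
until the set stops shrinking. If several candidates remain, a tie-breaking mechanism chooses between them.

As in \cite{nwx}, inheritance needs some help from this mechanism. Otherwise a bad rule could nominate the worst candidate in every round, and the tie-breaking mechanism could elect it. We therefore let the good rule break ties. Our lower bounds never reach such a tie, so they hold for every tie-breaking mechanism.

\begin{dfn}
The \emph{inherited distortion} $I_k(G)$ is the supremum, over all voting rules $X_2,\ldots,X_k$, of the distortion of $G+X_2+\ldots+X_k$ with ties broken by $G$.
\end{dfn}

In particular, $I_1(G)$ is the distortion of $G$. The other rules can remove any candidate except the current winner under $G$. This suggests a second measure, which does not mention the combinator.

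\begin{dfn}
Given a profile on $S_0$, a \emph{chain} for $G$ is a sequence $S_0\supsetneq S_1\supsetneq\ldots\supsetneq S_T$, where $T\ge0$ and $G(S_t)\in S_{t+1}$ for all $t<T$. Its \emph{outcome} is $G(S_T)$. The \emph{withdrawal distortion} $W_m(G)$ is the least $D$ such that, for every profile with $|S_0|\le m$, every consistent metric and every chain, the outcome costs at most $D$ times as much as any candidate in $S_0$.
\end{dfn}

Every run of $G+X_2+\ldots+X_k$ follows a chain for $G$ and elects its outcome. We will also need a converse.

\begin{proposition}\label{p:realise}
Suppose that a chain for $G$ has $T\ge 1$, $|S_1|\le k$ and $|S_T|=1$. Then there are rules $X_2,\ldots,X_k$ for which $G+X_2+\ldots+X_k$ follows this chain.
\end{proposition}
\myproof
On the set $S_t$, $G$ nominates one member of $S_{t+1}$. There are at most $k-1$ other members. We let one of the other rules nominate each of them, and let any spare rules nominate $G(S_t)$.
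\myqed

\section{INHERITED DISTORTION}

We first show that familiar rules have inherited distortion at least linear in $k$. We then give a rule for which it is logarithmic, and prove that this is the best possible order.

\subsection*{A FIRST OBSERVATION}

A rule that elects kings loses at most a constant in each round.

\begin{proposition}\label{p:linear}
If $G$ always elects a king then $I_k(G)\le8k+9$.
\end{proposition}
\myproof
A run of the combination follows a chain with $T\le k$. As $G(S_t)\in S_{t+1}$, the king $G(S_{t+1})$ reaches $G(S_t)$ in at most two steps. So the outcome reaches every candidate in at most $2k+2$ steps. Now apply Proposition~\ref{p:path}.
\myqed

These losses can really add up. Both of our lower bounds use the following metric, which we call the \emph{zigzag of height $h$}. Each candidate has a \emph{level} $x\in\{0,\ldots,h\}$ and sits at the point $(-1)^x(2x+1)$ of the real line. Most voters sit at $\sigma\in\{+1,-1\}$. The distance from such a voter to a candidate of level $x$ is
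\[
D_\sigma(x)=2x+1-\sigma(-1)^x .
\]
Thus $D_{+1}$ takes the values $0,4,4,8,8,\ldots$ and $D_{-1}$ takes the values $2,2,6,6,\ldots$, and
\begin{equation}\label{e:shift}
D_\sigma(x+1)=D_{-\sigma}(x)+2 .
\end{equation}
We add one point, the \emph{apex}, at distance $2h+1$ from every point of the interval $[-2h-1,2h+1]$. This respects the triangle inequality. A voter at the apex may have any ranking. If $h$ is fixed and $n/2-o(n)$ voters sit at each of $+1$ and $-1$, with the rest at the apex, then a candidate of level $x$ costs $(2x+1)n+o(n)$.

\begin{proposition}\label{p:standard}
If $G$ is Copeland, maximin, STV or plurality veto, then $I_k(G)\ge2k-3$ for all $k\ge3$.
\end{proposition}
\myproof
Take candidates $c_0,\ldots,c_k$ in the zigzag of height $k$, where $c_i$ has level $i$. Name them so that higher indices have priority in ties. Put $r\ge2$ voters at each of $+1$ and $-1$. They rank by distance, and prefer the higher index when distances are equal. One more voter sits at the apex and votes $c_k\succ\ldots\succ c_0$. Then
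\[
N(c_{i+1},c_i)=r+1,\qquad N(c_j,c_i)=1\quad\mbox{for } j\ge i+2 .
\]
Let $S_i=\{c_i,\ldots,c_k\}$ for $0\le i\le k-3$. We claim that $G(S_i)=c_{i+1}$.

Under Copeland, $c_i$ and $c_{i+1}$ each lose one pairwise election in $S_i$, and all other candidates lose at least two. Under maximin, they both score $r$ and all others score 1. In both cases $c_{i+1}$ wins by priority.

The only candidates with first places in $S_i$ are $c_i$, $c_{i+1}$ and $c_k$, which have $r$, $r$ and $1$. STV removes all the others, and then removes $c_k$, whose vote goes to $c_{i+1}$.

For plurality veto, let the apex voter come first in the order, and let the other voters alternate between $+1$ and $-1$. The first voter takes a point from $c_i$, and the second takes the point of $c_k$. The next $r-2$ pairs of voters leave $c_i$ with one point and $c_{i+1}$ with two. The following pair, in either order, leaves only one point of $c_{i+1}$. This proves the claim.

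Hence $S_0,\ldots,S_{k-3},\{c_{k-2}\}$ is a chain to which Proposition~\ref{p:realise} applies. As $r$ grows, $\cost(c_{k-2})/\cost(c_0)$ tends to $2k-3$.
\myqed

\subsection*{A RULE THAT LOSES ONLY A LOGARITHM}

Copeland counts the candidates that beat $c$ directly. We also count, at a discount, those that beat $c$ indirectly.

\begin{dfn}
The $\decay$ rule elects a candidate $c\in S$ that minimises
\[
Z(c,S)=\sum_{z\in S}2^{-\delta_S(z,c)},
\]
where $2^{-\infty}=0$. Ties may be broken in any way.
\end{dfn}

This rule needs only the majority graph, and breadth first search computes it in polynomial time.

\begin{proposition}\label{p:king}
The $\decay$ rule always elects a king. Hence it is Condorcet consistent and has distortion at most $5$.
\end{proposition}
\myproof
Suppose $\delta_S(c,b)\ge3$. We show that $Z(b,S)<Z(c,S)$. Take any $z\notin\{b,c\}$ that can reach $b$, and let $y$ be the predecessor of $b$ on a shortest path from $z$. Since $\delta_S(c,b)\ge3$, we have $y\ne c$ and $c\not\to y$. So $y\to c$, and $\delta_S(z,c)\le\delta_S(z,b)$. Thus every $z\notin\{b,c\}$ contributes at least as much to $Z(c,S)$ as to $Z(b,S)$. As $b\to c$, the candidates $b$ and $c$ together contribute $3/2$ to $Z(c,S)$. They contribute at most $9/8$ to $Z(b,S)$.
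\myqed

We need one more fact about majority graphs. On the way from $w$ to a king, a detour through any candidate that strictly beats $w$ is short.

\begin{proposition}\label{p:detour}
Let $g$ be a king of $S$, and let $w,z\in S$ satisfy $\delta_S(w,g)<\infty$ and $\delta_S(w,z)\ge2$. Then
\[
\delta_S(w,z)+\delta_S(z,g)\le\delta_S(w,g)+3 .
\]
\end{proposition}
\myproof
Let $j=\delta_S(w,z)$. As $g$ is a king, $0\le j-2\le\delta_S(w,g)$. Let $y$ be the candidate $j-2$ steps along a shortest path from $w$ to $g$. By the definition of $j$, we have $y\ne z$ and $y\not\to z$. So $z\to y$, and $\delta_S(z,g)\le1+\delta_S(w,g)-(j-2)$.
\myqed

We now come to the main step. The winning score under $\decay$ lies between $1$ and $m$, and never increases along a chain. Suppose that the winner is far from the eventual outcome $w$, and then moves several steps towards $w$. By Proposition~\ref{p:detour}, it also moves towards all the candidates that strictly beat $w$, so their contributions to the score grow. To keep the score from increasing, much of this weight has to be removed on the way, and removing it reduces the score by a constant factor. This can happen only $O(\log m)$ times. The proof makes this precise with a potential function.

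\begin{proposition}\label{p:main}
Let $w$ be the outcome of a chain $S_0\supsetneq\ldots\supsetneq S_T$ for $\decay$, and let $m=|S_0|$. Then $\delta_{S_0}(w,c)\le15\log m+32$ for every $c\in S_0$.
\end{proposition}
\myproof
Write $\delta_t$ for $\delta_{S_t}$, and let
\[
g_t=\decay(S_t),\qquad Z_t=Z(g_t,S_t),\qquad e_t=\delta_t(w,g_t).
\]
Note that $1\le Z_t\le m$ and $e_T=0$. For $t<T$, $g_{t+1}$ is a king of a set containing $g_t$, so
\begin{equation}\label{e:step}
e_t\le\delta_{t+1}(w,g_t)\le e_{t+1}+2 .
\end{equation}
In particular, every $e_t$ is finite. As $g_0$ is a king of $S_0$, it is enough to prove $e_0\le15\log m+30$.

\smallskip
{\bf Step 1: a lower bound on the score.}
For $z\in S_0$, let $\tau(z)$ be the last time $t$ with $z\in S_t$. Let
\[
p(z)=2^{-\delta_{\tau(z)}(z,\,g_{\tau(z)})}
\]
be the last contribution that $z$ makes to the winning score, and put $Q_t=\sum_{z\in S_t}p(z)$. For $t<T$, the candidate $g_t$ is still available in $S_{t+1}$, and no path has become shorter. Hence
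\[
Z_{t+1}\le Z(g_t,S_{t+1})\le Z_t-\sum_{z\in S_t\setminus S_{t+1}}p(z).
\]
Since $Z_T=Q_T$, backward induction gives $Q_t\le Z_t$ for all $t$.

\smallskip
{\bf Step 2: an upper bound on the score.}
Let
\[
U_t=2^{-e_t}\Big(\frac m4+\sum_{z\in S_t}p(z)\,2^{e_{\tau(z)}}\Big).
\]
We claim that $Z_t\le8U_t$. Every $z\in S_t$ satisfies $\delta_t(z,g_t)\ge e_t-\delta_t(w,z)$. So the candidates with $\delta_t(w,z)\le1$ contribute at most $2m\cdot2^{-e_t}$ to $Z_t$ in total. For any other $z\in S_t$, let $\tau=\tau(z)\ge t$. Then $\delta_\tau(w,z)\ge\delta_t(w,z)\ge2$, and Proposition~\ref{p:detour} applied to $S_\tau$ gives
\[
\delta_t(z,g_t)\ge e_t-\delta_\tau(w,z)\ge e_t-e_\tau-3+\delta_\tau(z,g_\tau).
\]
So $z$ contributes at most $8\,p(z)\,2^{e_\tau-e_t}$ to $Z_t$. Summing proves the claim.

Our potential function is
\begin{equation}\label{e:phi}
\Phi_t=Q_t-U_t=\sum_{z\in S_t}p(z)\big(1-2^{e_{\tau(z)}-e_t}\big)-\frac m4\,2^{-e_t}.
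\end{equation}
From $\max(1,Q_t)\le Z_t\le\min(m,8U_t)$, we obtain
\begin{equation}\label{e:bounds}
\Phi_t\le m,\qquad U_t\ge1/8,\qquad U_t\ge\Phi_t/7 .
\end{equation}

\smallskip
{\bf Step 3: the potential grows as we go back in time.}
Call a time $t$ a \emph{record} if $e_t>e_u$ for all $u>t$. The time $T$ is a record, and the earliest record attains $\max_t e_t$. At a record, every term of the sum in (\ref{e:phi}) is non-negative.

Let $s<t$ be consecutive records, and let $j=e_s-e_t$. We have $e_u\le e_t$ whenever $s<u\le t$, as otherwise the last $u$ violating this would be a record. So (\ref{e:step}) gives $j\in\{1,2\}$. Dropping from $\Phi_s$ the non-negative terms with $z\in S_s\setminus S_t$, we get
\[
\Phi_s\ge Q_t-2^{-j}U_t=\Phi_t+(1-2^{-j})U_t .
\]
With (\ref{e:bounds}), this yields
\begin{align}
\Phi_s&\ge\Phi_t+3j/64, \label{e:add}\\
\Phi_s&\ge2^{j/14}\,\Phi_t\quad\mbox{if }\Phi_t>0. \label{e:mult}
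\end{align}
For (\ref{e:mult}), we used $15/14\ge2^{1/14}$ when $j=1$, and $31/28\ge2^{1/7}$ when $j=2$.

\smallskip
{\bf Step 4: counting.}
We may assume that $e_0>\log m+30$. Go through the records backwards from $T$, recalling that $e_t$ rises by 1 or 2 each time. Let $a$ be the first record met with $e_a\ge\log m$. Then $e_a<\log m+2$, and $\Phi_a\ge-1/4$ by (\ref{e:phi}). Let $b$ be the first record met with $e_b\ge e_a+27$. Then $e_b\le e_a+28<\log m+30$, and (\ref{e:add}) gives $\Phi_b\ge-1/4+81/64>1$. Finally, let $r$ be the earliest record. By (\ref{e:bounds}) and (\ref{e:mult}),
\[
m\ge\Phi_r\ge2^{(e_r-e_b)/14}.
\]
Hence $e_0\le e_r\le e_b+14\log m<15\log m+30$.
\myqed

The bounds on distortion follow at once. We have not optimised the constants.

\begin{proposition}[Upper bound]\label{p:upper}
For all $k,m\ge1$,
\[
I_k(\decay)\le60\log k+137\qquad\mbox{and}\qquad W_m(\decay)\le60\log m+129 .
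\]
\end{proposition}
\myproof
The second bound follows from Propositions~\ref{p:path} and~\ref{p:main}. For the first, let $S_1$ be the set of nominees in the first round. It has at most $k$ members, and the rest of the run follows a chain starting at $S_1$. By Proposition~\ref{p:main}, the overall winner reaches $\decay(S_0)\in S_1$ in at most $15\log k+32$ steps. It therefore reaches every candidate in at most $15\log k+34$ steps. Now apply Proposition~\ref{p:path}.
\myqed

\subsection*{EVERY RULE LOSES A LOGARITHM}

The $\decay$ rule ignores most of the profile. We might hope to do better by using the full rankings, or the names of the voters and candidates. We show next that this gains at most a constant factor.

The idea is to interleave two elections in which the rule can already be led astray. We do so in such a way that the merged profile fits two zigzags. In one, the first election is moved up a level, and in the other the second is. Whichever election the rule protects, there is a consistent metric in which it has protected the worse one.

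The two zigzags put the voters on opposite sides, and a non-anonymous rule could exploit this. We prevent it by choosing sides at random and sending a few voters to the apex. We use a standard consequence of the Efron--Stein inequality \cite[Corollary 3.2]{blm}: if $\theta$ is uniform on $\{+1,-1\}^n$, and changing one coordinate of $\theta$ changes $f(\theta)$ by at most 1, then $f(\theta)$ has variance at most $n/4$.

\begin{proposition}[Lower bound]\label{p:lower}
For every voting rule $G$ and all $k,m\ge1$,
\[
I_k(G)\ge2\lfloor\log k\rfloor+3\qquad\mbox{and}\qquad W_m(G)\ge2\lfloor\log m\rfloor+1 .
\]
The second bound holds even if candidates withdraw one at a time.
\end{proposition}
\myproof
We consider chains for $G$ that end in a single candidate. Call such a chain \emph{fast} if each step removes exactly half of the candidates, and \emph{slow} if each step removes exactly one. Fix one of these two kinds, and fix the number of voters $n$.

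Let $C$ be a set of $2^h$ candidates. A \emph{trap} on $C$ consists of a profile on $C$, a chain of the chosen kind starting at $C$, and levels $x:C\to\{0,\ldots,h\}$, such that the outcome has level $h$ and some candidate has level 0. Traps exist, since we can take any profile and any chain of that kind, and assign the levels afterwards.

Given a trap and $\theta\in\{+1,-1\}^n$, call voter $v$ \emph{faithful} if $v$ ranks the candidates in non-decreasing order of $D_{\theta_v}(x(c))$. Let $f_C(\theta)$ be the least number of unfaithful voters over all traps on $C$. Changing $\theta_v$ affects the faithfulness of $v$ only, so it changes $f_C$ by at most 1. If $|C|=1$ then $f_C=0$.

\smallskip
{\bf Step 1: merging two traps.}
Let $C$ be the disjoint union of $A$ and $B$, each of size $2^h$. We claim that, for every $\theta$,
\begin{equation}\label{e:merge}
\min\{f_C(\theta),f_C(-\theta)\}\le f_A(\theta)+f_B(-\theta).
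\end{equation}
Take an optimal trap on $A$ for $\theta$, with levels $x$ and outcome $w_A$. Take an optimal trap on $B$ for $-\theta$, with levels $y$ and outcome $w_B$.

We build a profile on $C$ that restricts to the given profiles on $A$ and $B$. Consider a voter $v$ who is faithful in both traps, and let $\sigma=\theta_v$. Give the candidates the keys
\[
\kappa(a)=D_\sigma(x(a))\ \mbox{ for }a\in A,\qquad \kappa(b)=D_{-\sigma}(y(b))\ \mbox{ for }b\in B .
\]
Voter $v$ merges their two rankings in order of increasing key. The values of $D_{+1}$ are $0$ modulo 4, and those of $D_{-1}$ are $2$ modulo 4. So a key from $A$ and a key from $B$ always differ by at least 2. Hence the keys remain non-decreasing along the merged ranking if we add 2 to all the keys of $B$. The same holds if we instead add 2 to all the keys of $A$. By (\ref{e:shift}), this means that $v$ is faithful in both of the following situations:
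\begin{itemize}
\item[(i)] the levels are $x$ on $A$ and $y+1$ on $B$, and the sides are $\theta$;
\item[(ii)] the levels are $x+1$ on $A$ and $y$ on $B$, and the sides are $-\theta$.
\end{itemize}
There are at most $f_A(\theta)+f_B(-\theta)$ other voters. They merge their two rankings arbitrarily.

We next find a chain of the chosen kind from $C$ to $w_A$ or $w_B$. For a fast chain, move to whichever of $A$ and $B$ contains $G(C)$, and then follow the chain of that trap. For a slow chain, list $A$ in the order in which its chain removes candidates, with $w_A$ last. List $B$ in the same way. While both lists are non-empty, at least one of their two heads is not the current winner under $G$, and we remove such a head. When one list becomes empty, the remaining candidates form a set in the chain of the other trap. We follow that chain to its end.

If the outcome is $w_B$, we use the levels in (i). If it is $w_A$, we use those in (ii). In each case the outcome has level $h+1$, and the other half of $C$ contains a candidate of level 0. So we have a trap on $C$, which proves (\ref{e:merge}).

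\smallskip
{\bf Step 2: few voters are unfaithful.}
Let $\theta$ be uniformly random. The variance bound gives $\E|f_C(\theta)-\E f_C|\le\sqrt n/2$. As $-\theta$ is also uniform, $\E|f_C(\theta)-f_C(-\theta)|\le\sqrt n$. Using (\ref{e:merge}),
\[
\E f_C=\E\min\{f_C(\theta),f_C(-\theta)\}+\tfrac12\,\E|f_C(\theta)-f_C(-\theta)|\le\E f_A+\E f_B+\tfrac12\sqrt n .
\]
By induction, $\E f_C\le(2^h-1)\sqrt n/2$ whenever $|C|=2^h$. We also have $\E|\sum_v\theta_v|\le\sqrt n$. So for every $C$ of size $2^h$, there is a $\theta$ with
\[
f_C(\theta)+\Big|\sum_v\theta_v\Big|\le2^h\sqrt n .
\]

\smallskip
{\bf Step 3: the metric.}
Take an optimal trap for this $\theta$, and place the candidates by level in the zigzag of height $h$. Put each faithful voter $v$ at $\theta_v$, and the other voters at the apex. This metric is consistent with the profile. Now fix $h$ and let $n$ grow. There are $n/2-o(n)$ voters at each of $+1$ and $-1$. So the outcome costs $(2h+1)n+o(n)$, while a candidate of level 0 costs $n+o(n)$. The ratio tends to $2h+1$.

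Slow chains with $h=\lfloor\log m\rfloor$ give the bound on $W_m(G)$. Fast chains with $h=\lfloor\log k\rfloor+1$ have $|S_1|=2^{h-1}\le k$, so Proposition~\ref{p:realise} gives the bound on $I_k(G)$.
\myqed

Table~\ref{t:summary} compares the guarantees of rules on their own with those that they pass on.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Rule & On its own \cite{abeps,kk} & With $k-1$ arbitrary rules\\
\hline
plurality veto & $3$ & $\ge2k-3$\\
Copeland & $5$ & $\Theta(k)$\\
$\decay$ & $\le5$ (Proposition~\ref{p:king}) & $\Theta(\log k)$\\
any deterministic rule & $\ge3$ & $\ge2\lfloor\log k\rfloor+3$\\
\hline
\end{tabular}
\caption{Distortion and inherited distortion.}\label{t:summary}
\end{table}

\section{CONCLUSION}

We have asked how well one deterministic voting rule, which also breaks ties, can protect a recursive run-off against $k-1$ arbitrary rules. Unlike Condorcet consistency, constant distortion cannot be inherited when $k$ is unbounded. The best possible guarantee is $\Theta(\log k)$. It is achieved by the $\decay$ rule, while several standard rules lose an amount at least linear in $k$. The $\decay$ rule is also optimal, up to a constant factor, against the withdrawal of losing candidates.

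The loss arises because the rule decides afresh in every round. If we skip the recursion, and simply apply a rule that elects kings once more to the first round's nominees, then Proposition~\ref{p:path} bounds the distortion by 17. Two questions remain open. What is the best coefficient of $\log k$, which we have placed between 2 and 60? And can one rule have both the optimal distortion of 3 on its own and inherited distortion $O(\log k)$?

\end{document}
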